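# An Extrapolated Bundle-Type Method for Nonsmooth Optimization with Optimal Oracle Tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurate function values and subgradients must be for Q-superlinear convergence in nonsmooth convex minimization. The theorem of Shen, Pang, and Li (2013) requires errors $o(r^2)$, where $r$ is the current distance to the solution, together with BD-regularity, semismoothness, and conditions on the matrices and stepsizes. We propose a bundle-type method that extrapolates optimal values of Moreau-Yosida subproblems. Under quadratic growth and directional differentiability of the regularized gradient, its serious steps converge Q-superlinearly with errors as large as $Cr^2$, for any prescribed $C$. If this gradient is also strongly semismooth, errors $r^\theta$ suffice for every $\theta>3/2$. For every subanalytic convex function that attains its minimum, a variant needs only errors $r^{1+o(1)}$, with no growth or uniqueness assumption. No deterministic method can lower the exponents $2$, $3/2$, and $1$. The results are asymptotic and do not bound the number of oracle calls.

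## 1. Introduction

We consider the problem

$$\min\ f(x)\quad\text{s.t. } x\in R^n, \tag{1}$$

where $f:R^n\to R$ is convex, possibly nondifferentiable, and known only through an inexact oracle. Given a point $z$ and a tolerance $\varepsilon>0$, the oracle returns $\tilde f\in R$ and $g\in R^n$ with

$$f(z)-\varepsilon\le\tilde f\le f(z),\qquad f(x)\ge\tilde f+\langle g,x-z\rangle\quad\forall x\in R^n. \tag{2}$$

Any such pair is an *admissible answer*. Our upper bounds hold whichever admissible answers are given.

Many fast methods for (1) use the Moreau-Yosida regularization

$$F(x)=\min_z\{f(z)+(2\lambda)^{-1}\|z-x\|^2\},\qquad\lambda>0. \tag{3}$$

Its gradient $G(x)=\lambda^{-1}(x-p(x))$, where $p(x)$ is the minimizer in (3), is $\lambda^{-1}$-Lipschitz. Let $\partial_BG(x)$ be the set of limits of Jacobians of $G$ at points tending to $x$. The map $G$ is *BD-regular* at $x$ if all these limits are nonsingular.

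Building on Fukushima and Qi [2] and Mifflin et al. [3], Shen et al. [1] propose a quasi-Newton bundle method for the oracle (2). Their Theorem 4 gives Q-superlinear convergence to a solution $\bar x$ at which $G$ is BD-regular and semismooth, provided that the matrices $B_k$ are uniformly positive definite and

(i) $a_k=o(\|G(x^k)\|^2)$, where $a_k$ is the gap between the upper and lower estimates of $F(x^k)$;

(ii) $\operatorname{dist}(B_k,\partial_BG(x^k))\to0$;

(iii) unit steps are eventually accepted.

The upper estimate contains the oracle tolerance as an additive term. In general, therefore, (i) requires tolerances $o(\|x^k-\bar x\|^2)$.

To our knowledge, all earlier superlinear results for (1) with the oracle (2) need at least this accuracy. The same is true of the proximal point method with growing parameter [4]. The $\mathcal{VU}$-algorithm of Mifflin and Sagastizábal [5], the method of Charisopoulos and Davis [6] for sharp problems, and the higher-order cutting-plane method of Gebken and Ulbrich [7] use exact data. With a fixed tolerance $\varepsilon$, inexact bundle methods [8–10] reach an optimality gap $O(\varepsilon)$, which guarantees a distance $O(\sqrt\varepsilon)$ under quadratic growth. For semialgebraic functions and biased subgradients, Bolte et al. [11] bound the distance by a problem-dependent power of the error. Rates that improve with smoothness are classical for *smooth* strongly convex functions with random errors; see Polyak and Tsybakov [12].

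We show that (i) is not necessary, and we find the sharp conditions. Let $r_k=\|x^k-\bar x\|$, and let $\delta_k$ be the smallest tolerance used before $x^{k+1}$ is available. Our method needs no counterpart of (ii) or (iii). Its serious steps reach $\bar x$ or converge to it Q-superlinearly in each of the following cases.

(a) The function $f$ grows quadratically at $\bar x$ and $G$ is directionally differentiable there. Both properties follow from the assumptions of [1]. Then one can keep $\delta_k\ge Cr_k^2$ for any prescribed $C$.

(b) In addition, $G$ is semismooth of order $\nu\in(0,1]$ at $\bar x$. Then $\delta_k$ can be of order $r_k^\theta$ for any $\theta>(2+\nu)/(1+\nu)$.

(c) The function $f$ is subanalytic and attains its minimum, and $\bar x$ is the solution of least norm. Then a second variant has $\delta_k=r_k^{1+o(1)}$. It locates $\bar x$ to within $O(\varepsilon\ln^c(1/\varepsilon))$ from answers of tolerance $\varepsilon$, where $c$ depends on $f$.

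For deterministic methods, we prove that the order $r_k^2$ in (a) and the threshold in (b) are optimal, and that no single $c$ serves all functions in (c).

As in [1], the Q-rates refer to serious steps. Our method solves more subproblems per step than that of [1], and it varies the regularization parameter. The constants, and the onset of the rates, depend on $f$.

Several ingredients are known. Recovering a minimizer from perturbed optimal values underlies the oracle reductions of Lee et al. [13]. Extrapolation in a regularization parameter is studied by Bach [14], and fractional power series are used to compute singular roots by Morgan et al. [15]. Our rule for choosing among difference formulas is due to Lepskii [16], in the form given by Goldenshluger and Nemirovski [17]. Nested constructions for asymptotic lower bounds appear, in other models, in Hinder and Jiang [18].

We use the following notation.

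(i) $\bar f=\inf f$, and $f^*(v)=\sup_z\{\langle v,z\rangle-f(z)\}$ is the conjugate of $f$.

(ii) $e_1,\dots,e_n$ are the coordinate vectors.

(iii) $f$ *grows quadratically* at $\bar x$ if $f(x)\ge\bar f+\frac{\mu_0}{2}\|x-\bar x\|^2$ near $\bar x$, for some $\mu_0>0$, and $f(\bar x)=\bar f$.

(iv) $f$ is *subanalytic* if its graph is. Examples are semialgebraic functions and finite maxima of analytic functions.

Section 2 constructs an approximation of $\bar x$ from answers of one fixed tolerance. Section 3 states the algorithm. Section 4 proves global and Q-superlinear convergence, and then the optimality of the tolerances.

## 2. The Approximation of $\bar x$

Throughout this section, all oracle calls have the same tolerance $\varepsilon\in(0,1/4]$. For $\tau>0$ and $v\in R^n$, put $Q(z)=\frac\tau2\|z\|^2-\langle v,z\rangle$ and

$$M(\tau,v)=\min_z\{f(z)+Q(z)\}, \tag{4}$$

with minimizer $z(\tau,v)$. This is (3) in another form: if $\lambda=1/\tau$, then $M(\tau,v)=F(\lambda v)-\frac\lambda2\|v\|^2$ and $z(\tau,v)=p(\lambda v)$. The oracle determines $M$ to order $\varepsilon$, whereas the usual bound for the minimizer is of order $\sqrt\varepsilon$. We therefore build our approximation from values of $M$.

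These values are computed by the standard bundle subalgorithm. Let $f_1$ be the affine minorant in (2) obtained at any point. Given a polyhedral minorant $f_l$ of $f$, let $z^l$ minimize $f_l+Q$, with value $M_l$. Call the oracle at $z^l$ to get $(\tilde f_l,g_l)$. If $\tilde f_l\le f_l(z^l)+\varepsilon$, stop and return $M^a=M_l+\varepsilon$ and $z^a=z^l$. Otherwise, let $f_{l+1}$ be any polyhedral minorant of $f$ that majorizes the new cut and the aggregate linearization,

$$\tilde f_l+\langle g_l,\cdot-z^l\rangle\quad\text{and}\quad f_l(z^l)-\langle\nabla Q(z^l),\cdot-z^l\rangle. \tag{5}$$

In particular, a bundle with two elements suffices.

**(P1)** *The subalgorithm stops after finitely many calls, with $|M^a-M(\tau,v)|\le\varepsilon$ and $f(z^a)+Q(z^a)\le M(\tau,v)+2\varepsilon$.*

At termination, $M_l\le M(\tau,v)\le f(z^l)+Q(z^l)\le M_l+2\varepsilon$, which gives both estimates. Suppose that the subalgorithm never stops. The sum of $Q$ and the aggregate linearization equals $M_l+\frac\tau2\|\cdot-z^l\|^2$, and it minorizes both $f_{l+1}+Q$ and $f+Q$. Hence

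$$M_{l+1}\ge M_l+\tfrac\tau2\|z^{l+1}-z^l\|^2,\qquad M(\tau,v)\ge M_l+\tfrac\tau2\|z(\tau,v)-z^l\|^2.$$

Thus $M_l$ converges, $z^l$ is bounded, and $z^{l+1}-z^l\to0$. The $\varepsilon$-subgradients $g_l$ are then bounded too. The new cut gives

$$M_{l+1}\ge\tilde f_l+\langle g_l,z^{l+1}-z^l\rangle+Q(z^{l+1})\ge M_l+\varepsilon-o(1),$$

a contradiction. This proves (P1).

By (P1), each difference

$$\Delta_i(\tau,t)=M(\tau,0)-M(\tau,te_i) \tag{6}$$

has a computed value $\Delta_i^a(\tau,t)$ with error at most $2\varepsilon$. A *formula* is a finite family of triples $(w_l,\tau_l,t_l)$. Write $|w|=\sum_l|w_l|$. For each $i$, the formula yields the closed interval with

$$\text{center }\sum_lw_l\Delta_i^a(\tau_l,t_l)\quad\text{and radius }4\varepsilon|w|. \tag{7}$$

Given an ordered list of formulas, take the longest initial segment whose intervals (7) have a common point, and let $y_i(\varepsilon)$ be such a point. Doing this for each $i$ defines $y(\varepsilon)\in R^n$. Call a formula *valid* for $\bar x$ if

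$$\Big|\sum_lw_l\Delta_i(\tau_l,t_l)-\bar x_i\Big|\le2\varepsilon|w|,\qquad i=1,\dots,n.$$

**(P2)** *If a formula with weights $w$ and all its predecessors are valid for $\bar x$, then $\|y(\varepsilon)-\bar x\|_\infty\le8\varepsilon|w|$.*

Indeed, all their intervals contain $\bar x_i$. So the chosen segment includes this formula, and its interval contains both $\bar x_i$ and $y_i(\varepsilon)$.

We use two lists.

**Rule A.** Fix an integer $d\ge2$, and put $\omega_l=(-1)^{l-1}\binom dl/l$ for $l=1,\dots,d$. The list has one formula for each step $t=2^r\sqrt\varepsilon\le1$, $r=0,1,\dots$, in increasing order of $t$. Its triples are $(\omega_l/t,\ \varepsilon^2,\ lt)$, $l=1,\dots,d$.

If $P$ is a polynomial of degree at most $d$ with $P(0)=0$, the $d$th difference of $P(s)/s$ vanishes. Therefore

$$t^{-1}\sum_l\omega_lP(lt)=P'(0). \tag{8}$$

We say that $f$ satisfies $(H_\beta)$ if it has a unique minimizer $\bar x$ and, for each $i$,

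$$f^*(te_i)-f^*(0)=P_i(t)+o(t^\beta)\quad\text{as }t\downarrow0, \tag{9}$$

where $P_i$ is a polynomial of degree at most $d$ with $P_i(0)=0$ and $P_i'(0)=\bar x_i$. Condition $(H'_\beta)$ is the same with remainder $O(t^\beta)$.

**(P3)** *Use Rule A. If $(H_\beta)$ holds with $\beta\ge2$, then $\|y(\varepsilon)-\bar x\|=o(\varepsilon^{1-1/\beta})$. If $(H'_\beta)$ holds with $\beta>2$, then $\|y(\varepsilon)-\bar x\|=O(\varepsilon^{1-1/\beta})$.*

Since the minimizer is unique, $f$ has bounded level sets. So for small $v$, the functions $f-\langle v,\cdot\rangle$ have minimizers in a fixed bounded set. Inserting such a minimizer in (4) gives $0\le M(\tau,v)+f^*(v)\le C\tau$. For small $\varepsilon$ and $t$, it follows that

$$|\Delta_i(\varepsilon^2,t)-f^*(te_i)+f^*(0)|\le\varepsilon.$$

By (8), the formula with a small step $t$ is therefore valid whenever the remainders in (9) are at most $\varepsilon$ in absolute value on $(0,dt]$.

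Assume $(H_\beta)$ and fix $A\ge1$. For small $\varepsilon$, all formulas with $t\le A\varepsilon^{1/\beta}$ are valid, and one of them has $t>A\varepsilon^{1/\beta}/2$. Then (P2) gives

$$\|y(\varepsilon)-\bar x\|_\infty\le16A^{-1}\varepsilon^{1-1/\beta}\sum_l|\omega_l|.$$

Since $A$ is arbitrary, the first claim follows. Under $(H'_\beta)$, the same argument applies with one sufficiently small $A>0$, because $\beta>2$ ensures $A\varepsilon^{1/\beta}\ge\sqrt\varepsilon$ for small $\varepsilon$.

Next we relate (9) to the assumptions of [1].

**(P4)**

(i) *If $f$ grows quadratically at $\bar x$ and $G$ is directionally differentiable at $\bar x$, then $(H_2)$ holds. This is the case if $G$ is BD-regular and semismooth at a solution $\bar x$.*

(ii) *If in addition $G(\bar x+h)=G'(\bar x;h)+O(\|h\|^{1+\nu})$ with $0<\nu\le1$, then $(H'_{2+\nu})$ holds. This is the case if $G$ is semismooth of order $\nu$ at $\bar x$; strong semismoothness means $\nu=1$.*

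We have $\|p(x)-\bar x\|\le\|x-\bar x\|$. Hence, near $\bar x$,

$$F(x)-\bar f\ge\tfrac{\mu_0}2\|p(x)-\bar x\|^2+\tfrac1{2\lambda}\|x-p(x)\|^2\ge\tfrac\mu2\|x-\bar x\|^2,\qquad\mu=\frac{\mu_0}{1+\lambda\mu_0}.$$

Since $G$ is Lipschitz, directional differentiability gives $G(\bar x+h)=G'(\bar x;h)+o(\|h\|)$. Integration along the segment from $\bar x$ to $\bar x+h$ yields

$$F(\bar x+h)-\bar f=q(h)+o(\|h\|^2),\qquad q(h)=\tfrac12\langle G'(\bar x;h),h\rangle. \tag{10}$$

The function $q$ is positively homogeneous of degree two, so $q(h)\ge\frac\mu2\|h\|^2$. From $F^*=f^*+\frac\lambda2\|\cdot\|^2$ we obtain

$$f^*(te_i)-f^*(0)-t\bar x_i+\tfrac\lambda2t^2=\sup_h\{th_i-F(\bar x+h)+\bar f\}.$$

The expression in braces is concave and vanishes at $h=0$. For small $t$, the growth bound and concavity make it negative whenever $\|h\|>2t/\mu$. The function $th_i-q(h)$ is negative there too, and its supremum is $c_it^2$ for a constant $c_i$. By (10), the two expressions differ by $o(t^2)$ on the ball $\|h\|\le2t/\mu$. This proves $(H_2)$. In case (ii), the remainder in (10) is $O(\|h\|^{2+\nu})$, and the same comparison proves $(H'_{2+\nu})$.

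Semismoothness implies directional differentiability, and semismoothness of order $\nu$ implies the expansion in (ii); see Qi and Sun [19]. Finally, if $G$ is BD-regular at $\bar x$, then $\partial_BG(\bar x)$ is a compact set of symmetric positive definite matrices. The Jacobians of $G$ near $\bar x$ are then uniformly positive definite. So $F$ is strongly convex near $\bar x$, and $f\ge F$ grows quadratically. This completes the proof of (P4).

The second list requires neither growth nor uniqueness.

**Rule B.** Let $m=\lceil\log_2(1/\varepsilon)\rceil$. The list has one formula for each integer $r\ge1$ with $2\,r!\le m$, in *decreasing* order of $r$. Let $\sigma_0,\dots,\sigma_m$ be the zeros of the Chebyshev polynomial of degree $m+1$ for the interval $[0,1/r]$. Choose $w_l$ so that $\sum_lw_lP(\sigma_l)$ is the coefficient of $\sigma^{2\,r!}$ in $P$, for every polynomial $P$ of degree at most $m$. The triples are $(w_l,s_l,s_l^2)$, where $s_l=\sigma_l^{r!}$.

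We use two classical bounds [20]. Interpolation at these nodes has Lebesgue constant at most $m+1$. Markov's inequality states that $\max|P'|\le2rm^2\max|P|$ on $[0,1/r]$ when $\deg P\le m$. Applying them to the interpolant of the data $\operatorname{sign}w_l$ gives

$$|w|\le(m+1)(2rm^2)^{2\,r!}. \tag{11}$$

**(P5)** *Use Rule B. If $f$ is subanalytic and attains its minimum, and $\bar x$ is its minimizer of least norm, then $\|y(\varepsilon)-\bar x\|=O(\varepsilon\ln^c(1/\varepsilon))$ for some $c$ depending on $f$.*

Put $h_i(s)=\Delta_i(s,s^2)$ for $0<s\le1$, and let $z=z(s,0)$ and $z'=z(s,s^2e_i)$. The inequality $f(z)+\frac s2\|z\|^2\le\bar f+\frac s2\|\bar x\|^2$ gives $\|z\|\le\|\bar x\|$ and $f(z)\to\bar f$. Hence $z\to\bar x$ as $s\downarrow0$. Strong convexity gives $\|z'-z\|\le s$. Inserting each minimizer into the other problem gives $s^2z_i\le h_i(s)\le s^2z'_i$. Therefore

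$$h_i(s)=\bar x_is^2+o(s^2). \tag{12}$$

We need two facts on subanalytic functions [21]. First, the restriction of $f$ to a compact cube is globally subanalytic, and this class is closed under sums and partial minimization. Second, a bounded globally subanalytic function of $s\in(0,1]$ is, for small $s$, a convergent power series in $s^{1/N}$ for some integer $N\ge1$.

The points $z$ and $z'$ stay in a fixed cube, so both facts apply to $h_i$. Hence there are $N$, $\rho\in(0,1]$, $B>0$, and functions $\Phi_i$, holomorphic and bounded by $B$ on $|\zeta|\le\rho$, with

$$h_i(s)=\Phi_i(s^{1/N}),\qquad0<s\le\rho^N.$$

Fix an integer $r_0\ge\max\{N,4/\rho\}$, and let $r\ge r_0$ be an index in the list. Then $N$ divides $r!$. On $(0,1/r]$, the function $h_i(\sigma^{r!})$ equals $\Phi_i(\sigma^{r!/N})$, which is holomorphic and bounded by $B$ on $|\sigma|\le\rho$. By (12), its Taylor coefficient of order $2\,r!$ is $\bar x_i$. Since $1/r\le\rho/4$, Cauchy's estimates show that on $[0,1/r]$ it differs from its Taylor polynomial of degree $m$ by at most

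$$B\sum_{l>m}4^{-l}\le B\varepsilon^2.$$

So all formulas with $r\ge r_0$ are valid once $\varepsilon\le2/B$. For small $\varepsilon$, the list contains the formula $r=r_0$. Now (P2) and (11) prove (P5) with $c=4\,r_0!+1$.

## 3. Extrapolated Bundle-Type Algorithm

The algorithm uses Rule A or Rule B, a number $\gamma\in(0,1)$, and a positive increasing function $\varphi$ on $(0,1/4]$. We require that $\varphi(\varepsilon)\to0$ as $\varepsilon\downarrow0$ and that $\varphi(\varepsilon)/\varepsilon$ be nonincreasing. All oracle calls in pass $j$ have tolerance $\varepsilon_j$.

*Extrapolated Bundle-Type Algorithm (EBT Alg):*

*Step 1 (initialization).* Choose $x^1\in R^n$ and $\varepsilon_1\in(0,1/4]$. Set $j=k=1$.

*Step 2 (extrapolation).* Compute $y(\varepsilon_j)$ as in Section 2.

*Step 3 (safeguard).* Run the subalgorithm for $M(\varepsilon_j,0)$ to get $M^a$ and $z^a$. Call the oracle at $y(\varepsilon_j)$ to get $\tilde f$. If $\tilde f\le M^a+\varepsilon_j^{1/4}$, set $y^j=y(\varepsilon_j)$. Otherwise set $y^j=z^a$.

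*Step 4 (serious step test).* If

$$\|y^j-x^k\|\ge\varphi(\varepsilon_j), \tag{13}$$

set $x^{k+1}=y^j$ and $\delta_k=\varepsilon_j$, and increase $k$ by one.

*Step 5 (updating the tolerance).* Set $\varepsilon_{j+1}=\gamma\varepsilon_j$, increase $j$ by one, and go to Step 2.

For $\varphi(\varepsilon)=\kappa\sqrt\varepsilon$, test (13) resembles the acceptance rule (24) of [1], with a constant in place of the summable sequence $m_k$. A pass solves $O(nd\ln(1/\varepsilon_j))$ subproblems (4) with Rule A, and $O(n\ln^2(1/\varepsilon_j))$ with Rule B. By (P1), every pass is finite.

## 4. Convergence Analysis

We begin with global convergence, which needs only convexity.

**Theorem 1.** *If there are infinitely many serious steps, then $f(x^k)\to\bar f$, and every accumulation point of $\{x^k\}$ solves (1). Otherwise the last iterate solves (1).*

*Proof.* In both cases of Step 3, (P1) and (2) give

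$$f(y^j)\le M(\varepsilon_j,0)+2\varepsilon_j+\varepsilon_j^{1/4}.$$

Since $M(\tau,0)\to\bar f$ as $\tau\downarrow0$, we have $f(y^j)\to\bar f$. This proves the first claim. If $x^k$ is the last iterate, then (13) fails for all large $j$. Hence $y^j\to x^k$ and $f(x^k)=\bar f$. □

**Lemma 2.** *Let $\bar x$ solve (1), and suppose that $\|y(\varepsilon)-\bar x\|$ is both $O(\sqrt\varepsilon)$ and $o(\varphi(\varepsilon))$. Then either the last iterate is $\bar x$, or $x^k\to\bar x$ Q-superlinearly and, for all large $k$,*

$$x^{k+1}=y(\delta_k),\qquad\tfrac12\varphi(\delta_k)\le\|x^k-\bar x\|\le\tfrac2\gamma\varphi(\delta_k). \tag{14}$$

*Proof.* As $f$ is locally Lipschitz, the value in Step 3 satisfies $\tilde f\le\bar f+O(\sqrt{\varepsilon_j})$, while $M^a\ge\bar f-\varepsilon_j$. Thus $y^j=y(\varepsilon_j)$ for large $j$, and $y^j\to\bar x$. If there is a last iterate, it equals $\lim y^j=\bar x$.

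Otherwise, let $x^{k+1}=y^j$ with $k$ large. By (13),

$$\|x^k-\bar x\|\ge\varphi(\varepsilon_j)-\|y^j-\bar x\|\ge\tfrac12\varphi(\varepsilon_j).$$

Hence $\|x^{k+1}-\bar x\|=o(\|x^k-\bar x\|)$. In pass $j-1$, either $x^k=y^{j-1}$ was accepted or (13) failed. In both cases $\|y^{j-1}-x^k\|<\varphi(\varepsilon_{j-1})$. So

$$\|x^k-\bar x\|\le2\varphi(\varepsilon_{j-1})\le\tfrac2\gamma\varphi(\varepsilon_j),$$

because $\varphi(\varepsilon)/\varepsilon$ is nonincreasing. □

We now state the main result. Recall that $r_k=\|x^k-\bar x\|$.

**Theorem 3.** *In each case below, either the last iterate is $\bar x$, or $x^k\to\bar x$ Q-superlinearly and the stated estimates hold for all large $k$.*

(a) *Suppose that $(H_\beta)$ holds with $\beta\ge2$. Use Rule A and $\varphi(\varepsilon)=\kappa\varepsilon^{1-1/\beta}$ with any $\kappa>0$. Then $\delta_k\ge(\gamma r_k/(2\kappa))^{\beta/(\beta-1)}$. In particular, suppose that $f$ grows quadratically at $\bar x$ and $G$ is directionally differentiable there, as is the case when $G$ is BD-regular and semismooth at the solution $\bar x$. Then we may take $\beta=d=2$, and*

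$$\delta_k\ge\Big(\frac{\gamma}{2\kappa}\Big)^2r_k^2\ge\Big(\frac{\gamma\lambda}{2\kappa}\Big)^2\|G(x^k)\|^2. \tag{15}$$

(b) *Suppose that $(H'_\beta)$ holds with $\beta>2$. Use Rule A and $\varphi(\varepsilon)=\varepsilon^{1/\theta}$ with $\theta>\beta/(\beta-1)$. Then*

$$\delta_k\ge(\gamma r_k/2)^\theta,\qquad r_{k+1}=O\big(r_k^{\theta(1-1/\beta)}\big).$$

*Under quadratic growth and semismoothness of order $\nu\in(0,1]$, this applies with $d=2$ and $\beta=2+\nu$.*

(c) *Suppose that $f$ is subanalytic and attains its minimum, and let $\bar x$ be its minimizer of least norm. Use Rule B. If $\varphi(\varepsilon)=\varepsilon\exp\sqrt{\ln(1/\varepsilon)}$, then $\delta_k=r_k^{1+o(1)}$. If instead $\varphi(\varepsilon)=\varepsilon^{1/\theta}$ with any $\theta>1$, then*

$$\delta_k\ge(\gamma r_k/2)^\theta,\qquad r_{k+1}=O\big(r_k^\theta\ln^c(1/r_k)\big),$$

*where $c$ depends on $f$.*

*Proof.* Each of these functions $\varphi$ meets the requirements of Section 3. The hypothesis of Lemma 2 follows from (P3) in cases (a) and (b), and from (P5) in case (c). The estimates for $\delta_k$ follow from (14).

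When $\varphi(\varepsilon)=\varepsilon^{1/\theta}$, (14) also gives $\delta_k\le(2r_k)^\theta$. Applying (P3) or (P5) to $x^{k+1}=y(\delta_k)$ then gives the bounds on $r_{k+1}$. The special cases follow from (P4) and from $\lambda\|G(x^k)\|\le r_k$. □

Since $\kappa$ may be arbitrarily small, (15) allows an arbitrarily large constant relative tolerance where [1] needs a vanishing one.

In the setting of (15), one can also compute just one extrapolated point per iteration. Given $x^k\ne\bar x$, multiply the last tolerance by $\gamma$ once or more, until the subalgorithm for $M(1/\lambda,x^k/\lambda)$ returns a point with $\|z^a-x^k\|\ge4\sqrt{\lambda\varepsilon}$. Then put $x^{k+1}=y(\varepsilon)$.

By (P1) and strong convexity, $\|z^a-p(x^k)\|\le2\sqrt{\lambda\varepsilon}$. So this search ends, and $r_k\ge\lambda\|G(x^k)\|\ge2\sqrt{\lambda\varepsilon}$. Thus (P3) gives $r_{k+1}=o(r_k)$. Moreover, either the test failed at $\varepsilon/\gamma$ or $x^k=y(\varepsilon/\gamma)$. For large $k$, both cases give $\lambda\|G(x^k)\|\le6\sqrt{\lambda\varepsilon/\gamma}$, that is, $\varepsilon\ge\gamma\lambda\|G(x^k)\|^2/36$.

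For $\beta=2$, the proof of (P3) remains valid if Rule A is cut off after $J(\varepsilon)$ formulas, where $J(\varepsilon)\to\infty$ arbitrarily slowly. An iteration then consists of one evaluation of $G$ with fixed relative accuracy and $O(nJ(\varepsilon))$ further subproblems.

It remains to show that the tolerances cannot be enlarged. A *deterministic method* makes a sequence of oracle calls, each determined by the earlier answers, and holds a point $u^N$ after the $N$th call. A method that stops is regarded as repeating its last call. Let $\eta_N$ be the minimum of $1/4$ and the first $N$ tolerances.

**Theorem 4.** *Let $\varphi$ be positive and increasing on $(0,1/4]$, and consider either of the following cases.*

(a) *$\beta\ge2$ and $\varphi(\varepsilon)=o(\varepsilon^{1-1/\beta})$. The class $\mathcal C$ consists of the strongly convex $C^2$ functions satisfying $(H_\beta)$ with $d=\lfloor\beta\rfloor$.*

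(b) *$\varphi(\varepsilon)=O(\varepsilon\ln^c(1/\varepsilon))$ for some $c$. The class $\mathcal C$ consists of the subanalytic convex functions with a unique minimizer.*

*For every deterministic method there are $f\in\mathcal C$ and admissible answers such that either $u^N$ does not converge to $\bar x$, or*

$$\limsup_{N\to\infty}\frac{\|u^N-\bar x\|}{\varphi(\eta_N)}=\infty. \tag{16}$$

*In case (a), $f$ can be chosen so that $G$ is BD-regular and semismooth at $\bar x$, and semismooth of order $\beta-2$ if $2<\beta\le3$.*

*Proof.* In each case we specify a convex function $\psi$ of one variable, with $\psi'(0)=0$, and a Banach space $X$ of functions $b$ on its domain. The norm of $X$ dominates both $\sup|b|$ and $|b'(0)|$. For $\|b\|_X\le1/2$, the function $\psi+b$ will be closed and convex, and

$$f_b(x)=(\psi+b)^*(x_1)+\tfrac12\sum_{i\ge2}x_i^2$$

will belong to $\mathcal C$. Its minimizer is $b'(0)e_1$, and $\sup|f_b-f_{\hat b}|\le\sup|b-\hat b|$. We also verify that, for every $\delta>0$ and all sufficiently small $\eta>0$, some $b\in X$ satisfies

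$$\|b\|_X\le\delta,\qquad\sup|b|\le\eta/4,\qquad b'(0)\ge\varphi(\eta)/\delta. \tag{17}$$

*Case (a).* Let $\psi(v)=v^2/2$, and let $X$ be the closure of $C_c^\infty(R)$ in the Hölder space $C^\beta(R)$. If $\|b\|_X\le1/2$, then $1/2\le(\psi+b)''\le3/2$, so $f_b$ is strongly convex and $C^2$.

The Taylor remainder of $b$ at $0$, of degree $\lfloor\beta\rfloor$, is bounded by a constant times $\|b\|_X|v|^\beta$. It is $o(|v|^\beta)$ for smooth $b$, and hence, by density, for every $b\in X$. So $(H_\beta)$ holds.

The first component of $G$ is the inverse of $v\mapsto(1+\lambda)v+b'(v)$, and the other components are linear. Thus $G$ is locally of class $C^{\beta-1}$ with nonsingular Jacobian, which gives the last assertion of the theorem.

Take $\chi\in C_c^\infty(R)$ with $|\chi|\le1$ and $\chi'(0)=1$, and put

$$b(v)=\tfrac\eta4\chi(v/\ell),\qquad\ell=(A\eta)^{1/\beta}.$$

For $\ell\le1$, we have $\|b\|_X\le C_\chi/A$ and $b'(0)=\frac14A^{-1/\beta}\eta^{1-1/\beta}$. Choosing first $A$ large and then $\eta$ small gives (17).

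*Case (b).* Fix a positive integer $s$ with $2s>c$. Let $\psi(v)=|v|^{1+1/s}$ on $[-1,1]$ and $\psi=+\infty$ elsewhere. Let $X$ consist of the functions

$$b(v)=v\,\Theta(|v|^{1/s}),\qquad\Theta(\sigma)=\sum_{l\ge0}\alpha_l\sigma^l,\qquad\|b\|_X=\sum_{l\ge0}2^l|\alpha_l|<\infty,$$

with real coefficients. For $0<|v|<1$, termwise differentiation gives

$$|b''(v)|\le\psi''(v)\sum_{l\ge1}l^2|\alpha_l|\le\tfrac98\|b\|_X\,\psi''(v).$$

Since $\psi+b$ is $C^1$ on $[-1,1]$, it is convex when $\|b\|_X\le1/2$. It is globally subanalytic because $\Theta$ is analytic near $[0,1]$. Its conjugate is therefore finite and globally subanalytic, and $f_b\in\mathcal C$.

Let $T_m$ be the Chebyshev polynomial of degree $m$, and put

$$P(\sigma)=\tfrac12\big(1-T_m(1-2\sigma)\big),\qquad\Theta(\sigma)=\tfrac\eta4\big(P(\sigma)/\sigma\big)^s.$$

We have $0\le P\le1$ on $[0,1]$, $P(0)=0$, and $P'(0)=m^2$. Hence $\sup|b|\le\eta/4$ and $b'(0)=\eta m^{2s}/4$.

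The norm $\sum2^l|\alpha_l|$ is submultiplicative, and $1-2\sigma$ has norm $5$. The recurrence $T_{m+1}(\xi)=2\xi T_m(\xi)-T_{m-1}(\xi)$ then bounds the norm of $T_m(1-2\sigma)$ by $11^m$. So $\|b\|_X\le\eta\,11^{sm}$. For $m=\lfloor\ln(1/\eta)/(2s\ln11)\rfloor$, we get $\|b\|_X\le\sqrt\eta$, while $b'(0)$ is of order $\eta\ln^{2s}(1/\eta)$. This proves (17).

*Construction of $f$.* We build nested closed balls $K_l\subset X$, with centers $b_l$ and radii $\rho_l$, and answers to the first $N_l$ calls. These answers will be admissible for every $f_b$ with $b\in K_l$. Start with $b_0=0$, $\rho_0=1/2$, and $N_0=0$.

Given stage $l$, continue the run as follows. Answer a call $(z,\varepsilon)$ with the value $f_{b_l}(z)-\varepsilon/2$ and a subgradient of $f_{b_l}$ at $z$. This answer satisfies (2) for every $f_b$ with $\sup|b-b_l|\le\varepsilon/2$.

Suppose that $\inf_N\eta_N>0$ in this run. By (17), the whole run is then admissible for two functions $f_b$, $b\in K_l$, with different minimizers. The points $u^N$ fail to converge to one of these minimizers, and we are done.

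Otherwise, put $\delta=\min\{\rho_l/2,\ 1/(4l+4)\}$. Choose $N_{l+1}>N_l$ so large that (17) holds for $\eta=\eta_{N_{l+1}}$ and some $b$. The minimizers of $f_{b_l}$ and $f_{b_l+b}$ are at least $4(l+1)\varphi(\eta)$ apart. Choose $b_{l+1}\in\{b_l,\ b_l+b\}$ so that the minimizer of $f_{b_{l+1}}$ is at least $2(l+1)\varphi(\eta)$ from $u^{N_{l+1}}$. Set

$$\rho_{l+1}=\min\{\rho_l/2,\ \eta/4,\ \varphi(\eta)\}.$$

Then $K_{l+1}\subset K_l$. Every $\hat b\in K_{l+1}$ satisfies $\sup|\hat b-b_l|\le\eta/2$, so the first $N_{l+1}$ answers are admissible for $f_{\hat b}$. The minimizer of $f_{\hat b}$ is at least $(l+1)\varphi(\eta)$ from $u^{N_{l+1}}$.

If the construction never stops, the balls have a common point $b$, since $X$ is complete. All answers are admissible for $f_b$, and (16) holds. □

To compare Theorems 3 and 4, let $u^N$ be the current iterate of a method. While $x^k$ is current, we have $\eta_N\ge\min\{\delta_k,1/4\}$. Theorem 4 therefore shows that no deterministic method converges on all of $\mathcal C$ with $r_k=O(\varphi(\delta_k))$.

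Under the regularity assumptions of [1], this rules out tolerances bounded below by any increasing function of $r_k$ of larger order than $r_k^2$. Under BD-regularity and semismoothness of order $\nu$, it rules out tolerances $r_k^\theta$ with $\theta<(2+\nu)/(1+\nu)$. For subanalytic functions, it rules out tolerances $r_k/\ln^c(1/r_k)$ with a fixed $c$.
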